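# A Short Proof of Corrected Loss Bounds for Online Learning From Incomplete and Imbalanced Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—The OLI²DS algorithm of You et al. learns a linear classifier while the observed features and the class proportions change. Its main guarantee bounds the cumulative hinge loss, in a separable and a general form, and is accompanied by an error bound. We show that both loss bounds are false as printed, so they cannot be proved at their stated strength. We then derive corrected bounds from one lemma, whose proof expands a squared distance and checks one sign. The argument covers arbitrary feature spaces, confidences, class costs and step caps. It recovers the printed separable bound on long streams under explicit conditions, and examples show that each correction is needed. The printed error bound is proved in full in one line, and the lemma gives an informative version of it.**

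***Index Terms*—Data streams, hinge loss, imbalanced data, incomplete feature spaces, passive-aggressive learning.**

## I. Introduction

In monitoring, diagnosis and text filtering, a learner may see different features in each round and only rarely see the class of interest. You et al. [1] proposed OLI²DS for such streams. Its update has three ingredients: a confidence for each block of features, a cost that follows the class counts, and a cap on the step size.

Three theorems in [1] support this update. Theorems 1 and 2 bound the cumulative hinge loss, and we regard them as the main result. Theorem 3 bounds the errors on each class. This paper asks how simply these guarantees can be proved. Its main idea is to absorb the confidences into the instance and the cost into the cap, and then compare the step taken with any other step below the cap. The contributions are as follows.

1) We refute the two printed loss bounds (Section VI). **Our Theorems 1 and 2 are therefore corrections, not the printed statements.**
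2) We prove the corrected bounds by a single short argument and show that the changes are needed.
3) We prove the printed error bound at full strength. It is never smaller than twice the length of the stream, so we also prove a version that carries information.

The proofs of [1] are in a supplementary file that was not available to us. The printed bounds contain a constant $\varepsilon$ that the main text does not define. Our counterexamples and our proof of the printed error bound cover every $\varepsilon>0$, and our general loss bound does not involve $\varepsilon$.

## II. Related Work

### A. Passive-Aggressive Learning

The closest analysis is that of Crammer et al. [2], from which we take the telescoping of squared distances. They treat two regimes separately. For uncapped steps they bound the squared hinge loss; the inseparable case assumes unit-norm instances, applies the Cauchy–Schwarz inequality and solves a quadratic inequality. For capped steps (PA-I) they bound the number of mistakes. Our Theorem 3(b) is the cost-weighted form of that mistake bound.

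Comparing an aggressive step with another feasible step is an idea from the dual analysis of Shalev-Shwartz and Singer [3]. Orabona et al. [4] obtain finer PA-I mistake bounds through mirror descent.

In comparison, we make the step comparison directly and keep the square that it leaves over, as is customary for proximal steps. That square absorbs the comparator's loss. One computation then gives loss and mistake bounds, whether or not the cap is active, without duality or the Cauchy–Schwarz inequality. The ingredients are classical, and the simplification lies in how they are combined.

### B. Online Learning From Incomplete Feature Spaces

Zhang et al. [5] extended passive-aggressive updates to growing feature spaces, and [1] added confidences and dynamic costs. Liu and Chen [6] write a closely related update using a single reweighted instance. We use the same notation, which removes the feature blocks from the proofs.

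## III. Problem Settings

### A. Definition Settings

*Definition 1 (Stream).* A stream is a sequence $(x_t,y_t)$, $1\le t\le T$, with $y_t\in\{-1,+1\}$. We place all instances in the space of all features that ever occur, with zeros in unobserved coordinates. We assume $\|x_t\|\le N$, where $N>0$. Sums without a range run over all $T$ rounds.

*Definition 2 (Weighted instance).* Split $x_t=x_t^c+x_t^n$ into its common and new features, with confidences $p_t^c,p_t^n\in[0,1]$, and set
$$z_t=p_t^cx_t^c+p_t^nx_t^n .$$
The blocks have disjoint supports, so $\|z_t\|\le N$. In [1], a block's confidence is its share of the total variance of the features present. Thus $z_t=x_t$ when only one block is present.

*Definition 3 (Losses).* The learner $w_t$ and a fixed comparator $u$ have losses
$$\ell_t=\max\{0,1-y_t\,w_t\cdot z_t\},\qquad \ell_t^*=\max\{0,1-y_t\,u\cdot x_t\}.$$
Numbers $a_t$ are *slacks* for $u$ if
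$$a_t\ge\max\{0,1-y_t\,u\cdot z_t\}\quad\text{for all }t. \tag{1}$$
The choice $a_t=\ell_t^*+|u\cdot(x_t-z_t)|$ is always valid. It equals $\ell_t^*$ whenever $z_t=x_t$.

### B. The Printed Bounds

Write $L=\sum\ell_t$ and $b=1-1/\varepsilon$. Theorem 1 of [1] asserts that, if all $\ell_t^*=0$,
$$L\le\sqrt{N^2\|u\|^2+Tb^2}+Tb. \tag{P1}$$
Theorem 2 of [1] asserts that, if all $\|x_t\|=1$, then for every $u$,
$$L\le\sqrt{\|u\|^2+\sum(\ell_t^*/\varepsilon-b)^2}+\sum(\ell_t^*/\varepsilon-b). \tag{P2}$$
Theorem 3 of [1] asserts that the number $E$ of errors on a class satisfies
$$E\le\max\Big\{\frac1C,N^2\Big\}\Big[\frac{\|u\|^2}{c}+\frac{2C}{\varepsilon}\sum(\ell_t^*+\varepsilon+1)\Big]. \tag{P3}$$
Here $C>0$ is the tradeoff parameter and $c>0$ is the current cost of the class.

With $\alpha_t$ the step size defined in Section IV, Lemma 1 of [1] reads
$$\sum\alpha_t\big(2\ell_t-2(\ell_t^*/\varepsilon+b)-\alpha_t\|z_t\|^2\big)\le\|u\|^2. \tag{P0}$$
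We do not use this lemma, but its form suggests the following reading of $\varepsilon$.

*Definition 4 (Admissible constant).* A number $\varepsilon\ge1$ is *admissible* for $u$ if $y_t\,u\cdot z_t\ge(1-\ell_t^*)/\varepsilon$ for all $t$. Equivalently, the numbers $\ell_t^*/\varepsilon+b$ in (P0) are slacks for $u$.

For example, $\varepsilon=1$ is admissible on a fixed feature space. A number $\varepsilon\ge1$ is also admissible if, in every round, each nonempty block has confidence at least $1/\varepsilon$ and nonnegative margin under $u$.

## IV. The OLI²DS Update

Let $c_t\ge0$ be the cost in round $t$. The update in [1, (23)–(24)] is
$$w_1=0,\qquad w_{t+1}=w_t+\alpha_ty_tz_t,\qquad \alpha_t=\min\Big\{\gamma_t,\frac{\ell_t}{\|z_t\|^2}\Big\},\qquad \gamma_t=Cc_t. \tag{2}$$
In the notation of [1], $\alpha_t=\tau_tc_t$. If $z_t=0$, then $\ell_t=1$ and $a_t\ge1$, and we read quotients by $\|z_t\|^2$ as $+\infty$.

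As in the derivation of that update, a new feature enters with weight zero. A feature that vanishes and returns keeps its weight. We analyze (2) without the subsequent projection and truncation, whose parameters appear in none of (P0)–(P3).

The cost in [1] is $\theta$ times the observed proportion of the opposite class. Our upper bounds hold for any costs and confidences.

## V. Theoretical Analysis

We first prove one inequality with free parameters $\beta_t$. Taking them constant gives the separable and general loss bounds. Supporting them on the mistakes gives the error bound.

**Lemma 1.** *Let $u$ be any vector with slacks $a_t$. For all choices of $\beta_t\in[0,\gamma_t]$,*
$$\sum\beta_t(2\ell_t-\beta_tN^2)\le\|u\|^2+\sum\min\Big\{2\gamma_ta_t,\;2\beta_ta_t+\frac{a_t^2}{\|z_t\|^2}\Big\}. \tag{3}$$

*Proof.* Fix a round, drop its index, and put $s=\|z\|^2$ and $d=\alpha-\beta$. Either $\alpha s=\ell$, or $\alpha s<\ell$ and $\alpha=\gamma\ge\beta$. In both cases $d(\ell-\alpha s)\ge0$.

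We have $y\,u\cdot z\ge1-a$, and $y\,w_t\cdot z=1-\ell$ whenever $\alpha>0$. Therefore
$$\begin{aligned}
\|w_t-u\|^2-\|w_{t+1}-u\|^2&=2\alpha y\,(u-w_t)\cdot z-\alpha^2s\\
&\ge2\alpha(\ell-a)-\alpha^2s-2d(\ell-\alpha s)\\
&=\beta(2\ell-\beta s)-(2\alpha a-d^2s).
\end{aligned}$$
The last bracket is at most $2\gamma a$. It is also at most $2\beta a+a^2/s$, because $2da-d^2s\le a^2/s$. Now use $s\le N^2$ and sum over the rounds. The left side telescopes to at most $\|u\|^2$. ∎

In the next two theorems, $S$ is any nonempty set of rounds on which $\gamma_t\ge\gamma>0$. It may be the whole stream or the rounds of one class. If the cost is zero until both classes have appeared, those initial rounds each have loss exactly 1, and $S$ can be the remaining rounds.

**Theorem 1 (Separable case).** *If all $\ell_t^*=0$ and $\varepsilon$ is admissible for $u$, then*
$$\sum_{t\in S}\ell_t\le\max\Big\{\varepsilon N\|u\|\sqrt{|S|},\;\frac{\varepsilon^2\|u\|^2}{\gamma}\Big\}. \tag{4}$$

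**Theorem 2 (General case).** *Let $u$ be any vector with slacks $a_t$, and put*
$$D=\|u\|^2+\sum\min\Big\{2\gamma_ta_t,\;\frac{a_t^2}{\|z_t\|^2}\Big\}.$$
*Then*
$$\sum_{t\in S}\ell_t\le\max\Big\{N\sqrt{|S|D},\;\frac D\gamma\Big\}+\sum_{t\in S}a_t. \tag{5}$$

*Proof of Theorems 1 and 2.* Let $R=\sum_{t\in S}(\ell_t-a_t)$. We may assume $R>0$. Put $\beta=\min\{\gamma,R/(N^2|S|)\}$, and apply Lemma 1 with $\beta_t=\beta$ on $S$ and $\beta_t=0$ elsewhere. This gives
$$\beta R\le2\beta R-\beta^2N^2|S|\le D.$$
Hence $\gamma R\le D$ or $R^2\le N^2|S|D$, which is (5). Under the hypotheses of Theorem 1, the vector $\varepsilon u$ has slacks $a_t=0$, and (5) for that vector is (4). ∎

To compare with the printed bounds, let $S$ be the whole stream.

*Comparison with (P1).* Under the hypotheses of Theorem 1, suppose $\varepsilon>1$ and
$$T\ge\max\Big\{\frac{\varepsilon^2N^2\|u\|^2}{b^2},\;\frac{\varepsilon^2\|u\|^2}{\gamma b}\Big\}.$$
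Then (4) gives $L\le Tb$. In this range (P1) holds as printed, even with its square root deleted.

*Comparison with (P2).* Suppose $\|z_t\|=N=1$ for all $t$ and $\gamma^2T\ge\|u\|^2+\sum a_t^2$. Then (5) gives
$$L\le\sqrt T\,\sqrt{\|u\|^2+\sum a_t^2}+\sum a_t. \tag{6}$$
For admissible $\varepsilon$ we may take $a_t=\ell_t^*/\varepsilon+b$. So (6) is (P2) with a factor $\sqrt T$ inserted and with $b$ carrying the sign it has in (P0).

We turn to the errors on each class.

**Theorem 3 (Error bounds).**

*(a) Inequality (P3) holds for every $u$ and every $\varepsilon>0$.*

*(b) Let $M$ be the set of misclassified rounds. For any $u$ with slacks $a_t$,*
$$\sum_{t\in M}\min\{Cc_t,N^{-2}\}\le\|u\|^2+2C\sum c_ta_t. \tag{7}$$
*In particular, if $c_t\ge c>0$ on the $E$ misclassified rounds of a class, then*
$$E\le\max\Big\{\frac1{Cc},N^2\Big\}\Big(\|u\|^2+2C\sum c_ta_t\Big). \tag{8}$$

*Proof.* (a) The right side of (P3) is at least $\frac1C\cdot\frac{2C}{\varepsilon}\cdot T\varepsilon=2T\ge E$.

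(b) In Lemma 1, take $\beta_t=\min\{\gamma_t,N^{-2}\}$ on $M$ and $\beta_t=0$ elsewhere. On $M$ we have $\ell_t\ge1$, so $2\ell_t-\beta_tN^2\ge1$. This gives (7), and keeping only the terms of one class gives (8). ∎

For a constant cost $c\le1$ and admissible $\varepsilon$, inequality (8) yields (P3) with $\varepsilon-1$ in place of $\varepsilon+1$.

## VI. Counterexamples and Sharpness

This section answers two research questions.

- RQ1. Can the printed loss bounds hold for some choice of $\varepsilon>0$?
- RQ2. Is each correction needed?

### A. General Settings

The theorems of [1] are stated for arbitrary sequences and place no restriction on $C$ or $\theta$. In every example below, $\|x_t\|=N=1$ and the labels alternate. Starting both class counts at one gives $\theta/3\le c_t\le\theta$. We keep all features ($B=1$ in [1]) and take the projection radius $\lambda$ large, so sparsification is inactive. Except in Example 2, the feature space is fixed and $z_t=x_t$.

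### B. Failure of the Printed Loss Bounds (RQ1)

**Example 1.** Let $T=51$ and $C\theta\ge6$, so that $\gamma_t\ge2$. Take
$$x_t=\frac{(y_t,\sqrt{199})}{\sqrt{200}},\qquad u=(\sqrt{200},0).$$
Then all $\ell_t^*=0$ and $\|u\|^2=200$. The vectors $y_tx_t$ alternate between two unit vectors with inner product $-0.99$.

Whenever $0<\ell_t\le2$, the step is $\alpha_t=\ell_t$. It sets the margin on the current vector to 1 and lowers the margin on the other by $0.99\,\ell_t$. Thus $\ell_1=1$, $\ell_2=1.99$, and $\ell_{t+1}=0.99\,\ell_t$ for $t\ge2$. Since $0.6<0.99^{50}<0.607$, all 51 losses are at least 1, and
$$L=1+199\,(1-0.99^{50})>79.$$

The function $f(r)=\sqrt{200+51r^2}+51r$ is increasing, and $f(1)<67$. It follows that:

- (P1) asserts $L\le f(b)$. Since $b<1$, it **fails for every $\varepsilon>0$**.
- (P2) asserts $L\le f(-b)$. It fails for every $\varepsilon\ge1/2$.
- If $0<\varepsilon<1/2$, then $b<-1$. The left side of (P0) is $\sum\ell_t(\ell_t-2b)\ge3L>200$, so (P0) fails.

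Hence no positive $\varepsilon$, even one chosen after seeing the stream, makes (P1) true or makes (P0) and (P2) true together.

If an initialization convention makes the first update void, prepend one round. Then $T=52$ and $L>80$, while $\sqrt{252}+52<68$, so the conclusions are unchanged.

**Example 2.** Inequality (P2) also fails by itself for every fixed $\varepsilon>0$. For $0<\delta<1$, take
$$x_1=x_3=(1,0),\qquad x_2=(\delta,\sqrt{1-\delta^2}),\qquad (y_1,y_2,y_3)=(-1,+1,-1),$$
where the second feature is observed only in round 2. Its single observed value has variance zero, while the first feature has positive variance. Hence $z_2=(\delta,0)$.

For $C$ large enough that the cap is inactive, $w_3=(1/\delta,0)$ and $\ell_3=1+1/\delta$. With $u=0$, the right side of (P2) depends only on $\varepsilon$. A sufficiently small $\delta$ therefore violates it.

### C. Necessity of the Corrections (RQ2)

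*1) The factor $\sqrt T$.* Let $y_tx_t$ be the $t$th coordinate vector of $\mathbb R^T$. Take $u=(1,\dots,1)$, $a_t=0$, $\varepsilon=1$ and $\gamma\ge1$. Each instance is orthogonal to the current classifier, so $L=T=\|u\|\sqrt T$. Both (4) and (5) hold with equality.

*2) The term $D/\gamma$.* In one dimension, let $y_tx_t=u=1$, $a_t=0$ and $C\theta=1/T$. Then $w_t\le(t-1)/T$, so $L\ge(T+1)/2$, whereas $N\sqrt{TD}=\sqrt T$. With $\gamma=1/(3T)$, the term $D/\gamma=3T$ is within a factor of 6 of the loss.

*3) The denominator $\|z_t\|^2$.* Take $u=0$ and $a_t=1$ in Example 2. If $\|z_t\|^2$ were replaced by $\|x_t\|^2$ in $D$, then (5) would give $L\le6$ for $\gamma\ge1$. But $L>1/\delta$.

*4) The sign of $b$.* For $u=0$, the value $\varepsilon=2$ is admissible and $\ell_t^*/\varepsilon-b=0$. The right side of (P2) is then zero, with or without a factor $\sqrt T$, while $\ell_1=1$.

## VII. Conclusion

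The cumulative hinge loss bounds printed for OLI²DS do not hold in general. Corrected bounds follow from one comparison between the algorithm's step and an arbitrary step below its cap, and the same comparison bounds the errors on each class. The printed error bound holds in full, and the printed separable bound holds on sufficiently long streams when $\varepsilon>1$ is admissible and the costs are bounded below. Guarantees that include projection and truncation would need a separate analysis.

## References

[1] D. You, J. Xiao, Y. Wang, H. Yan, D. Wu, Z. Chen, L. Shen, and X. Wu, "Online learning from incomplete and imbalanced data streams," *IEEE Trans. Knowl. Data Eng.*, 2023, doi: 10.1109/TKDE.2023.3250472.

[2] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer, "Online passive-aggressive algorithms," *J. Mach. Learn. Res.*, vol. 7, pp. 551–585, 2006.

[3] S. Shalev-Shwartz and Y. Singer, "A primal-dual perspective of online learning algorithms," *Mach. Learn.*, vol. 69, no. 2–3, pp. 115–142, 2007.

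[4] F. Orabona, K. Crammer, and N. Cesa-Bianchi, "A generalized online mirror descent with applications to classification and regression," arXiv:1304.2994.

[5] Q. Zhang, P. Zhang, G. Long, W. Ding, C. Zhang, and X. Wu, "Online learning from trapezoidal data streams," *IEEE Trans. Knowl. Data Eng.*, vol. 28, no. 10, pp. 2709–2723, 2016.

[6] J. Liu and T. Chen, "PRISM: Pseudo-label reliability and imbalance-sensitive modeling for stream classification," arXiv:2612.47849.
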